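# Privacy-Preserving Aggregation of Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which statistics beyond sums an untrusted aggregator can learn with differential privacy, when each participant sends one message after a trusted setup and some participants collude with the aggregator. We give a characterization for *pair counts*: the fraction of pairs of participants whose records satisfy a symmetric relation R. A trusted curator can release every pair count accurately. We show that one message per participant suffices, with a number of participants independent of the domain size, if and only if R has finite Littlestone dimension. For dimension d, a statistically private but inefficient scheme achieves error α against t colluders with Õ((d/α)³(t + 1/ε)) participants. For infinite dimension, as with Kendall's tau, no fixed number n of participants achieves error 1/4 with (1, 1/(4n²))-privacy, even against one colluder. Finally, under the Learning with Errors assumption, one colluder rules out every polynomial-time scheme with these guarantees for some polynomial-time relation.

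## 1 Introduction

In Private Stream Aggregation (PSA), introduced by Shi, Chan, Rieffel, Chow and Song [26], each participant receives a key and then uploads one ciphertext per time period. The aggregator learns a noisy sum, and the honest participants keep differential privacy even if others collude with the aggregator. Shi *et al.* asked for richer statistics, ideally every polynomial-time function.

They also noticed an obstacle [26, Remark 2]. Colluders can encrypt any records they like and decrypt the result, as often as they like. They therefore learn the output as a *function* of their own records, now called the residual function [20]. For a sum, this function reveals a single number. For other statistics it can reveal much more.

The cryptographic part of the question has since been answered: every finite function can be computed so that only the residual function is revealed [3]. This leaves the privacy part. *For which statistics can the residual function itself be made differentially private?* We answer this for counting statistics of degree two.

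### 1.1 Contributions

**A characterization.** A pair count can be privately aggregated, with a number of participants independent of the domain size, exactly when its relation has finite Littlestone dimension (Theorem 1). Equivalently, the relation must not encode arbitrarily long linear orders. With no colluders, every pair count is feasible. The first colluder removes all relations of infinite dimension. Each further colluder only increases the number of participants needed.

**A construction with polynomially many participants.** For dimension d, our scheme needs a number of participants roughly cubic in d and linear in the number of colluders (Theorem 2). It rests on a hierarchy of majority votes in which only a few hypotheses can be nearly optimal at once. The scheme is statistically private. Its keys have exponential size, and its noise is drawn during the trusted setup.

**A computational barrier.** By Theorem 2, polynomially many participants suffice for any relation on records of polynomial length. Under Learning with Errors (LWE), this cannot always be achieved in polynomial time, even against one colluder (Theorem 4). Thus, under LWE, the general goal of [26] is unattainable with differential privacy, whatever cryptographic tools the scheme uses.

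### 1.2 Applications

**Rank statistics.** Kendall's tau is based on the number of concordant pairs of points in the plane. The points (2u, 0) and (2v+1, 1) are concordant exactly when u ≤ v, so this relation has infinite dimension. Reading these points as (score, label) pairs gives the same conclusion for the Mann–Whitney count behind the area under the ROC curve. The number of participants must grow with the precision of the data, although the growth we prove is very slow.

**Algebraic matching.** Equality has dimension at most one. Orthogonality of vectors of length D, over any field, has dimension at most D: an online learner that predicts "orthogonal" only on the span of its earlier positive examples makes at most D mistakes. Such pair counts can be aggregated regardless of the size of the field.

**Learning.** The same method learns any class of Littlestone dimension d from one message per participant, with a dependence on d that is quadratic up to logarithms (Section 7).

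## 2 Related Work

**Non-interactive secure computation.** Halevi *et al.* [20] formalized leakage of the residual function. Beimel *et al.* [3] achieve this leakage for all finite functions using a trusted setup. Robust additive randomized encodings achieve it from a summation channel under strong assumptions [7, 19]. These results do not say when the leakage is differentially private.

**Pairwise statistics.** Bell *et al.* [4] study pairwise statistics in the local model. Ghazi *et al.* [17] relate them to linear queries in that model. Our lower bounds allow arbitrary setup and cryptography.

**Private learning.** For a trusted curator, finite Littlestone dimension characterizes private learning [1, 9] and query release [8]. Polynomial sample bounds appear in [16, 22]. We use the Ramsey method of [1], and the game between an online learner and a private selector from [8, 21]. Our hierarchy builds on the good sets of Malliaris and Shelah [24]. It is related to irreducible classes [16] and to closure under majority votes [23]. Private selection among few near-optimal items goes back at least to [10], and releasing gaps between noisy scores to [12]. The link between traitor tracing and privacy is due to Dwork *et al.* [14].

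**Most closely related work.** Bitansky *et al.* [6] show that, without collusion, one round of shuffled messages realizes every curator mechanism. Balcer *et al.* [2] and Cheu and Ullman [11] prove lower bounds for such protocols when a constant fraction of users is corrupted. Like theirs, our attacks complete a partial execution with chosen inputs. Our results differ in two ways. (1) The lower bounds need only one colluder, so the universality in [6] does not survive any collusion. (2) For pair counts, we determine exactly which relations are affected.

## 3 Problem Definition and Overview

There are n ≥ 2 participants, and participant i holds a record x_i in a finite domain X. We describe a single time period. Our construction extends to several periods, with per-period privacy, by using independent keys. A *scheme* consists of three algorithms.

- **Setup** outputs a capability sk_0 for the aggregator and a key sk_i for each participant.
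- **Enc**(sk_i, x_i) outputs a ciphertext c_i.
- **AggrDec**(sk_0, c_1, …, c_n) outputs an answer or ⊥.

Without loss of generality, each party's coins are part of its key. The keys then determine a function F that maps **x** = (x_1, …, x_n) to the output.

For a symmetric relation R : X × X → {0,1}, define

$$\mathsf{pair}_R(\mathbf x)=\binom n2^{-1}\sum_{i<j}R(x_i,x_j).$$

A scheme is *(α, η)-accurate* if, for every **x**, its output is within α of pair_R(**x**) with probability at least 1 − η. One record changes pair_R by at most 2/n, so a curator achieves error O(1/(εn)) for every R [13].

The *Littlestone dimension* Ldim(𝓕) of a class of Boolean functions is defined recursively. The empty class has dimension −1, and a nonempty class has dimension at least 0. For r ≥ 0, the dimension is at least r+1 if some point x splits the class into two parts, {f : f(x) = 0} and {f : f(x) = 1}, each of dimension at least r. Equivalently, it is the largest depth of a complete binary tree of points in which every branch is realized by a function in the class. It lies between the VC dimension and log₂|𝓕|.

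The dimension of a symmetric relation R is that of the class of functions R(·, y). A *ladder* of length N consists of records a_1, …, a_N, b_1, …, b_N such that R(a_u, b_v) = 1 if and only if u ≤ v.

**Fact 1** (Shelah, Hodges; see [1]). *A relation of dimension at least d has a ladder of length ⌊log₂ d⌋. A relation with a ladder of length N has dimension at least ⌊log₂ N⌋.*

### 3.1 The Case for Pair Counts: Overview of the Results

Below, (ε, δ, t)-privacy means (ε, δ)-differential privacy against the aggregator and any t participants. Section 4 defines it formally.

**Theorem 1** (Characterization). *Let R be a symmetric relation on a possibly infinite set. The following are equivalent.*

1. *R has finite Littlestone dimension.*
2. *For all t ≥ 1 and α, η, ε, δ ∈ (0,1], there is an n_0 such that, for every n ≥ n_0, every finite subdomain admits an (α, η)-accurate, (ε, δ, t)-private scheme. Moreover, with the other parameters fixed, n_0 = O(t log³(2/δ)).*
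3. *For some n, every finite subdomain admits a (1/4, 1/3)-accurate, (1, 1/(4n²), 1)-private scheme with n participants.*

Section 5 proves that 1 implies 2. Taking n large shows that 2 implies 3. Section 6 proves that 3 implies 1.

## 4 Formal Privacy Notions

For a coalition K of participants, let H be the set of remaining, honest participants. The coalition's *view* consists of sk_0, the keys of K, and the ciphertexts of H.

**Definition 1.** *A scheme is (ε, δ, t)-private if the following holds for every K with |K| ≤ t, all honest inputs **x**_H, **x**′_H that differ in one record, and every test g with values in [0,1]:*

$$\mathbb E\,g(\mathrm{view}(\mathbf x_H))\le e^{\epsilon}\,\mathbb E\,g(\mathrm{view}(\mathbf x'_H))+\delta. \tag{1}$$

This is equivalent to the usual definition with events. A family of schemes indexed by a security parameter λ is *computationally private* if, for every polynomial size bound, (1) holds for all tests of that size with one negligible function of λ added to δ.

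The *residual function* is the map **x**_K ↦ F(**x**_H, **x**_K). The coalition can evaluate it anywhere by running Enc and AggrDec. Nothing more needs to leak.

**Fact 2** (Beimel *et al.* [3]). *For finite X and O, there are algorithms Gen, Enc and AggrDec with the following properties. For every F : Xⁿ → O, keys drawn from Gen(F) compute F on every input. For every K, the distribution of the view depends on F and **x**_H only through the residual function.*

It therefore suffices to construct a random function F whose residual functions are differentially private. Setup samples F and runs Gen(F).

**Remark 1** (Other one-round models). Our lower bounds use only the coalition's ability to evaluate the residual function. They therefore also hold for one-round shuffle and secure-summation protocols. There, a coalition removes its own messages from the multiset or sum, and substitutes others.

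## 5 Achieving Privacy in Bounded Dimension

We prove a stronger statement about releasing many counts. For a function on a finite set, a distribution as argument denotes an expectation. For example, R(P, μ) is the expectation of R(x, y) for independent x ∼ P and y ∼ μ. Throughout, P is the uniform distribution on the n records, counted with multiplicity.

**Theorem 2.** *There is a constant C with the following property. Let X and Y be finite, and let R : X × Y → {0,1}. Suppose the classes {R(·,y)} and {R(x,·)} both have Littlestone dimension at most d, where d ≥ 1. Let t ≥ 1, let α, η, ε, δ ∈ (0,1], and let*

$$n\ge C\Big(\frac d\alpha\Big)^3\Big(\frac t\eta+\frac1\epsilon\Big)\log^3\frac{2d}{\alpha\delta\eta}.$$

*Then there is an (ε, δ, t)-private scheme that, on every input and with probability at least 1 − η, outputs a function h satisfying |h(y) − R(P,y)| ≤ α for all y. If X = Y and R is symmetric, there is also an (α, η)-accurate, (ε, δ, t)-private scheme for pair_R.*

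### 5.1 Intuition

A curator would improve a guess h by repeatedly selecting a query y on which h is wrong. Collusion creates two difficulties.

- **Steering.** Colluders might change the selected query, and so explore many executions. We accept a winner only if it leads by more than t, and abort otherwise. Colluders can then cause an abort, but can never produce a second winner.
- **Probing.** By checking which of their records cause an abort, colluders learn the gaps between the leading scores. Noise protects these gaps. To avoid any dependence on the domain size, however, the noise must be bounded, and only boundedly many queries may be nearly optimal.

For the second difficulty, we show that any large set of queries contains a subset with an almost unanimous majority vote. We add such votes as new queries and give them a bonus. A large set of near-optimal queries would then yield a query better than the optimum. Finite dimension ensures that only d levels of votes are needed.

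### 5.2 A Hierarchy of Majority Votes

Fix ξ > 0 with (d+1)ξ ≤ 1/2. Let G be a set of at least two Boolean functions on X. A Boolean function f is a *center* of G if, at every point, at most a ξ fraction of G disagrees with f.

Let 𝓕_0 be a class of dimension at most d. Define 𝓕_{r+1} to be the set of all centers of subsets of 𝓕_r.

**Lemma 1.**

*(a) Every 𝓕_r has dimension at most d.*

*(b) 𝓕_{d+1} is empty.*

*(c) Every subset of 𝓕_r of size greater than ξ^{−d} contains a set that has a center.*

*Proof.* If f is a center of G and S ⊆ X, then at least a 1 − |S|ξ fraction of G agrees with f on all of S.

(a) Taking |S| ≤ d+1 shows that any branch of length d+1 realized in 𝓕_{r+1} is also realized in 𝓕_r. The claim follows by induction.

(b) We show the following by induction on r ≤ d+1: if f ∈ 𝓕_r and |S| ≤ d+1−r, then the class of functions in 𝓕_0 that agree with f on S has dimension at least r.

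For r = 0, this class contains f. Now let f be a center of G ⊆ 𝓕_r, and let |S| ≤ d−r. More than half of G agrees with f on S, so two distinct members do. They differ at some point x. Apply the induction hypothesis to each of them with the set S ∪ {x}. It shows that x splits the class into two parts of dimension at least r, which completes the induction.

A member of 𝓕_{d+1}, with S empty, would now give Ldim(𝓕_0) ≥ d+1.

(c) If a set of at least two functions has no center, some point splits it into two parts that each contain more than a ξ fraction. One part has smaller dimension than the whole. Pass to that part and repeat. After j ≤ d steps, the size exceeds ξ^{j−d} ≥ 1 and the dimension is at most d−j. A class with two functions has dimension at least one, so the process stops before step d. □

### 5.3 Selection with a Margin

A *selection instance* is a finite set of items. On a multiset D of records, item j has score

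$$s_j(D)=o_j+\sum_{x\in D}\phi_j(x),\qquad o_j\in\mathbb R,\quad \phi_j:X\to\{0,1\}.$$

The instance is *(Γ, L)-sparse* if, for every D with at most n records, at most L items have score greater than max_j s_j(D) − Γ.

Given ε′, δ′, η′ ∈ (0,1], set

$$k=\Big\lceil\log_2\frac2{\delta'}\Big\rceil,\qquad b=\max\Big\{\frac{4t}{\eta'},\frac{2k}{\epsilon'}\Big\},\qquad W=2+b\ln\frac{2L}{\delta'\eta'}.$$

The procedure **Select** draws independent exponential variables E_j of mean b and computes z_j = s_j(**x**) + min(E_j, W). It outputs j if z_j > z_{j′} + t for every j′ ≠ j. If there is no such item, it outputs ⊥. Once the E_j are fixed, Select is a function of **x**, so it has residual functions.

**Lemma 2.** *Suppose the instance is (Γ, L)-sparse and W + 2t < Γ.*

*(a) On every input, Select outputs ⊥ with probability at most η′. Any other output has score within W of the maximum.*

*(b) For each coalition of size at most t, there is a function Λ of **x**_H and the noise that is (ε′, δ′)-differentially private in **x**_H. The value Λ determines the residual function. It also determines an item j\* such that the residual function takes no value other than j\* and ⊥.*

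Appendix A contains the proof.

### 5.4 The Construction

We need a standard result on online learning.

**Fact 3** (Ben-David *et al.* [5]; see [25, Theorem 21.10]). *For a class of Littlestone dimension at most d and a horizon T, there is a deterministic online learner with predictions in [0,1] and the following guarantee. On every sequence of T examples with Boolean labels, its total absolute loss exceeds that of any function in the class by at most √(2dT ln(eT)).*

Consider a sequence of signs σ_τ ∈ {±1} and distributions μ_τ on Y, for τ = 1, …, T. Draw y_τ ∼ μ_τ independently. Run the learner for the class {R(x,·)} on the examples (y_τ, (1+σ_τ)/2). Let h_τ(y) be its expected prediction on y after τ−1 examples. Then h_τ is a deterministic function of the earlier pairs (σ, μ). Taking expectations in Fact 3 gives, for every such sequence and every x,

$$\sum_{\tau=1}^T\sigma_\tau\big(R(x,\mu_\tau)-h_\tau(\mu_\tau)\big)\le\sqrt{2dT\ln(eT)}. \tag{2}$$

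Set ξ = α/(8d), and build the hierarchy from 𝓕_0 = {R(·,y) : y ∈ Y}. For f ∈ 𝓕_r, let

$$M_r(f)=\{\mu \text{ a distribution on } Y: |f(x)-R(x,\mu)|\le r\xi\ \text{ for all }x\}.$$

If f is a center of G ⊆ 𝓕_r and μ_g ∈ M_r(g) for each g ∈ G, then the average of the μ_g lies in M_{r+1}(f). By induction, every M_r(f) is nonempty. It is also compact.

Write g^{+1} = g and g^{−1} = 1 − g. A guess h : Y → [0,1] defines a selection instance. Its items are the triples (σ, r, f) with σ = ±1, 0 ≤ r ≤ d and f ∈ 𝓕_r. Their scores are

$$s_{\sigma,r,f}(D)=\sum_{x\in D}f^\sigma(x)-n\min_{\mu\in M_r(f)}h^\sigma(\mu)+2\xi nr. \tag{3}$$

**Lemma 3.** *For every h, this instance is (ξn, L)-sparse, where L = 2(d+1)ξ^{−d}.*

*Proof.* Fix D with at most n records, and let s\* be the maximum score. Suppose that, for some σ and r, more than ξ^{−d} items (σ, r, g) have score greater than s\* − ξn. By Lemma 1(c), some set G of these functions has a center f ∈ 𝓕_{r+1}. By Lemma 1(b), r+1 ≤ d, so (σ, r+1, f) is an item.

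Compare its score with the average score over G, term by term. The sum in (3) falls by at most ξn. The minimum does not increase, since the average of the minimizers lies in M_{r+1}(f). The last term rises by 2ξn. The new score therefore exceeds s\*, a contradiction. □

Choose T = O(dα^{−2} log(2d/α)) so that √(2d ln(eT)/T) ≤ α/2.

> **Algorithm 1: The random function F.**
>
> Fix independent noise for T runs of Select, with (ε′, δ′, η′) = (ε, δ, η)/T. On input **x**, for τ = 1, …, T:
>
> 1. Compute h_τ from the earlier pairs (σ, μ).
> 2. Run Select on the instance defined by h_τ. If it outputs ⊥, stop and output ⊥.
> 3. If it outputs (σ, r, f), set σ_τ = σ, and let μ_τ be a fixed minimizer in (3).
>
> Output h̄ = (h_1 + ⋯ + h_T)/T.

The set of items does not depend on h, so all noise can be drawn in advance. The range of F is finite, and we implement F using Fact 2. The rounds take place inside F, so each participant still sends one message.

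To check the hypothesis of Lemma 2, put ℓ = log₂(2d/(αδη)). Then T = O(dℓ/α²), b = O(T(t/η + ℓ/ε)) and W = O(bdℓ). For large enough C, the assumed bound on n gives W + 2t < ξn.

### 5.5 Analyzing Privacy and Utility

*Proof of Theorem 2.* **Privacy.** Fix a coalition K of size at most t. Define Λ_τ and j\*_τ recursively, by applying Lemma 2(b) to the instance determined by j\*_1, …, j\*_{τ−1}. By adaptive composition, (Λ_1, …, Λ_T) is (ε, δ)-differentially private in **x**_H.

Now take any **x**_K. By induction, the run on (**x**_H, **x**_K) has either aborted before round τ or selected exactly j\*_1, …, j\*_{τ−1}. In the second case, Λ_τ and **x**_K determine the outcome of round τ. Hence (Λ_1, …, Λ_T) determines the entire residual function of F. Fact 2 gives privacy.

**Utility.** The probability of aborting is at most Tη′ = η. Suppose there is no abort, and write err(h) = max_y |R(P,y) − h(y)|.

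In round τ, some item with r = 0 has score at least n·err(h_τ). The winner thus has score at least n·err(h_τ) − ξn. On the other hand, by the definition of M_r(f), its score is at most

$$n\,\sigma_\tau\big(R(P,\mu_\tau)-h_\tau(\mu_\tau)\big)+3d\xi n.$$

Since (3d+1)ξ ≤ α/2, we obtain

$$\mathrm{err}(h_\tau)\le\sigma_\tau\big(R(P,\mu_\tau)-h_\tau(\mu_\tau)\big)+\alpha/2.$$

Average this over τ, and average (2) over x ∼ P. Since err is convex, err(h̄) ≤ α.

**Pair counts.** Let R be symmetric. The aggregator finds a distribution Q on X minimizing max_y |R(Q,y) − h̄(y)|, and outputs R(Q,Q). Since P is one possible choice, |R(Q,y) − R(P,y)| ≤ 2α for every y. By symmetry,

$$|R(Q,Q)-R(P,P)|\le|R(Q,Q)-R(P,Q)|+|R(Q,P)-R(P,P)|\le4\alpha.$$

Finally, |R(P,P) − pair_R(**x**)| ≤ 1/n ≤ α. Replacing α by α/5 and enlarging C completes the proof. □

## 6 The Power of a Single Colluder

### 6.1 Intuition

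An accurate scheme must respond, at least slightly, to how one participant's record relates to the others. If that participant colludes, she can repeat the experiment with many records while the honest ciphertexts stay fixed. For a ladder, this reveals where an honest record lies in the order. For a decryption relation, it produces a pirate decoder that can be traced to an honest participant.

### 6.2 Long Ladders

**Theorem 3.** *For every n ≥ 2 there is a number N(n), at most a tower of twos of height O(n), with the following property. If R has a ladder of length N(n), then no scheme with n participants is both (1/4, 1/3)-accurate for pair_R and (1, 1/(4n²), 1)-private.*

*Proof.* Suppose such a scheme exists. Call p = ⌊n/2⌋ participants *left*, and the other q = ⌈n/2⌉ *right*. Note that pq ≤ n²/4, and that more than half of all pairs consist of one left and one right participant.

Give the participants distinct positions u_1, …, u_n in the ladder. Participant i holds a_{u_i} if she is left, and b_{u_i} if she is right.

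**Making the scheme depend only on order.** By Ramsey's theorem, restrict to positions on which R(a_u, a_v) and R(b_u, b_v) are each constant for u ≠ v. Then pair_R takes a fixed value θ whenever all right participants precede all left ones. It exceeds θ + 1/2 whenever all left participants precede all right ones. Say that the scheme *accepts* if it outputs a number greater than θ + 1/4. The acceptance probability is at most 1/3 in the first case and at least 2/3 in the second.

Put ρ = 1/(4n²) and m = 30n⁴. Color each set of n positions by the acceptance probabilities of its n! assignments to participants, each rounded down to a multiple of ρ. By the hypergraph Ramsey theorem, there is a monochromatic set of n + 2^{m+1} positions. The Erdős–Rado bound [15] shows that a ladder of the stated length suffices for both restrictions.

On this set, every assignment that orders the participants according to ω is accepted with probability in [π_ω, π_ω + ρ), where π_ω depends only on ω.

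We can pass from an order with all right participants first to one with all left participants first by pq adjacent transpositions. Along the way, π increases by at least 1/3 − ρ ≥ 1/4. So some step ω → ω′ has π_{ω′} − π_ω ≥ 1/n². This step moves a left participant c from just after a right participant v to just before v.

**The attack.** Let c collude. Fix the positions of everyone except c and v according to ω, leaving a gap of 2^{m+1} consecutive positions for these two. Number the positions in the gap from 1. For j = 1, …, 2^m, let g(j) ∈ {0,1} indicate acceptance when c takes position 2j−1. The coalition can compute all of g from its view.

For each dyadic interval I ⊆ {1, …, 2^m} of size at least two, let Δ_I be the mean of g on the first half of I minus its mean on the second half. If v takes the even position between the two halves, then

$$\mathbb E\,\Delta_I\ge\pi_{\omega'}-\pi_\omega-\rho\ge\frac3{4n^2}.$$

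Let 𝔼_0 denote expectation when v takes position 2. Moving v changes one record, so (1) applies to the test |Δ_I|. It gives 𝔼_0|Δ_I| ≥ 1/(2en²) for *every* I.

On the other hand, orthogonality of the Haar basis gives, for every g,

$$\sum_I\frac{|I|}{2^m}\,\Delta_I^2=4\operatorname{Var}(g)\le1,$$

where the variance is over a uniform j. The weights |I|/2^m sum to m. Taking 𝔼_0 yields m ≤ 4e²n⁴ < 30n⁴, a contradiction. □

By Fact 1, a relation of infinite dimension has ladders of every length. Theorem 3 therefore completes the proof of Theorem 1. Quantitatively, dimension d requires n = Ω(log\* d).

Computational privacy does not avoid this bound. For fixed X and n, the attack uses a number of evaluations independent of λ, and the last inequality has room for a negligible term.

### 6.3 Efficient Schemes

A relation on records of polynomial length has polynomial dimension, so Theorem 2 needs only polynomially many participants. The next theorem shows that the running time cannot always be polynomial too.

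**Theorem 4.** *Assume LWE with a subexponential modulus-to-noise ratio. There is a polynomial-time symmetric relation R_λ, on records of length poly(λ), with the following property. For every polynomial n(λ) ≥ 2, no polynomial-time scheme with n(λ) participants is both (1/4, 1/3)-accurate for its pair count and computationally (1, 1/(4n²), 1)-private.*

Appendix B contains the proof. The hard task in [14] is to release many statistics, and it is hard even for a curator. Here the task is to release one number, which a curator does easily.

## 7 Extensions and Variants

**Agnostic learning.** One run of Select already gives a learner.

**Corollary 1.** *Let 𝓗 be a class of Littlestone dimension at most d on a finite domain, and let the records be independent labeled examples from an arbitrary distribution. There is an (ε, δ, t)-private scheme that, with probability at least 1 − η, outputs a classifier whose error is within α of the best in 𝓗. The classifier need not belong to 𝓗. Up to factors polylogarithmic in d/(αδη), it suffices to have d²(t/η + 1/ε)/α + d/α² participants.*

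*Proof.* Build the hierarchy from 𝓕_0 = 𝓗 with ξ = α/(8d). Give item (r, f) a score equal to 2ξnr plus the number of examples that f labels correctly. The argument of Lemma 3 shows that this instance is (ξn, (d+1)ξ^{−d})-sparse. Apply Lemma 2 with parameters (ε, δ, η/2), and then Fact 2. The winner's empirical error is within (2d+1)ξ ≤ α/2 of the best in 𝓗.

Each of the d+1 classes 𝓕_r has VC dimension at most d. By uniform convergence, with probability 1 − η/2 all their empirical errors are within α/4 of the true errors. □

Bounded Littlestone dimension is necessary even for a curator [1]. So collusion does not change which classes can be learned with a sample size independent of the domain, although it does change which pair counts can be estimated.

**Higher degree.** View a symmetric relation on m records as a relation between X and Y = X^{m−1}. If it meets the hypothesis of Theorem 2, choose Q as in Section 5.5. Replacing P by Q in one argument at a time shows that R(Q, …, Q) is within 2mα of R(P, …, P).

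**General low-sensitivity statistics.** Outside pair counts, one colluder can force linear error unconditionally, even for short records.

**Proposition 1.** *Let n be even, and let X = {0,1}^ℓ with 2^ℓ > 100n². Consider the sensitivity-one statistic Σ_{j ≤ n/2} (⟨x_{2j−1}, x_{2j}⟩ mod 2). No (1, 1/(3n), 1)-private scheme has error less than n/4 with probability at least 2/3 on every input.*

*Proof.* Say that the scheme accepts if its output exceeds n/4. Draw each x_{2j−1} uniformly from the nonzero vectors. Draw x_{2j} uniformly subject to a prescribed inner product with x_{2j−1}. Change the prescribed values from 0 to 1, one at a time. If the scheme is accurate, some step j raises the acceptance probability by at least 2/(3n).

Let participant 2j collude, and let g : X → {0,1} indicate acceptance as a function of her record. With u = x_{2j−1}, the increase equals −2𝔼ĝ(u), where ĝ is the normalized Fourier transform. Replace the honest record u by zero, and call the resulting function g_0. It is independent of u. Since |2ĝ(u)| ≤ 1, inequality (1) and Parseval's identity give

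$$\frac2{3n}\le e\,\mathbb E|2\hat g_0(u)|+\frac1{3n}\le\frac e{\sqrt{2^\ell-1}}+\frac1{3n}<\frac2{3n},$$

a contradiction. □

## 8 Open Research Challenges

**Sharper bounds.** Our bounds on the number of participants range from log\* d to roughly d³. We do not know a parameter that determines this number up to polynomial factors for every relation.

**All degrees.** Section 7 gives only a sufficient condition for degree above two. Is it enough that every two-variable restriction have bounded dimension? Real-valued kernels also remain open.

**Efficient special cases.** Theorem 4 excludes a general efficient scheme. It would be useful to identify broad families of relations that admit short keys and fast decryption.

## A Proof of the Selection Lemma

Fix a multiset D of at most n records, and put y_j = s_j(D) + min(E_j, W). Let J be the set of items with y_j ≥ max y − 2t.

Call j a *candidate* if s_j(D) > max s(D) − Γ. There are at most L candidates. The noise lies in [0, W] and W + 2t < Γ, so every member of J is a candidate.

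Let B be the event that some candidate has E_j > W − 2. Then

$$\Pr[B]\le Le^{-(W-2)/b}=\delta'\eta'/2. \tag{4}$$

We claim that, for every integer m ≥ 1,

$$\Pr\big[\,\overline B\text{ and }|J|>m\,\big]\le(2t/b)^m. \tag{5}$$

We may assume there are more than m candidates. Consider their untruncated values s_j(D) + E_j, which equal y_j outside B. Condition on which m of these values are largest, and on all the remaining values. Let v be the largest remaining value. By memorylessness, the top m values are then independent, and each is distributed as max(s_j(D), v) plus an exponential of mean b. The event in (5) requires each of them to be at most v + 2t. Each does so with probability at most 2t/b, which proves (5).

**Part (a).** Take D = **x**. An abort implies |J| > 1. By (4) and (5), it has probability at most δ′η′/2 + 2t/b ≤ η′. The bound on the winner's score holds because the noise lies in [0, W].

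**Part (b): the residual function.** Take D = **x**_H, and define

$$\Lambda=\big(J,\ (y_j-\max y)_{j\in J}\big).$$

Let j\* be the first item that maximizes y_j. For any **x**_K we have z_j = y_j + u_j, where u_j = Σ_{i∈K} φ_j(x_i) lies in [0, t] and depends only on **x**_K.

If Select outputs j, then y_j ≥ z_j − t > z_{j′} ≥ y_{j′} for every j′ ≠ j. Hence j = j\*. Moreover, every j ∉ J satisfies z_j ≤ y_j + t < z_{j\*} − t. Whether j\* wins therefore depends only on comparisons within J, and these are determined by Λ and **x**_K.

**Part (b): privacy.** Let D′ differ from D in one record. Let A be the event, defined for D, that B fails and |J| ≤ k. Since 2t/b ≤ 1/2, inequalities (4) and (5) give Pr[A] ≥ 1 − δ′.

Fix a set J_0 of size at most k. Translate the noise by adding

$$1+s_j(D)-s_j(D')\in[0,2]$$

to E_j for each j ∈ J_0, and leave the other coordinates unchanged.

Consider a noise vector for which A holds and J = J_0. Its translated coordinates are at most W, so they are not truncated. When we pass to D′ and the translated noise, the noisy scores in J_0 rise by exactly 1, and all others rise by at most 1. Thus Λ is unchanged.

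The translation preserves volume and lowers the density by a factor of at most e^{2k/b} ≤ e^{ε′}. For every measurable set S, it follows that

$$\Pr_D[\Lambda\in S,\ J=J_0,\ A]\le e^{\epsilon'}\Pr_{D'}[\Lambda\in S,\ J=J_0].$$

Summing over J_0 and adding the probability that A fails proves the claim. □

## B Proof of the Computational Lower Bound

We use the following traitor-tracing scheme.

**Fact 4** (Goyal, Koppula and Waters [18]). *Under the assumption of Theorem 4, there is a public-key bit-encryption scheme whose setup, on input (1^λ, 1^N), outputs a public key pk, a tracing key tk, and decryption keys dk_1, …, dk_N. All its algorithms run in polynomial time, and it has the following properties.*

1. *Decryption keys and ciphertexts have length poly(λ, log N). Each key decrypts correctly except with negligible probability.*
2. *Let N and w be polynomials in λ. Suppose an efficient algorithm receives pk and the keys in a set S of its choice, and outputs a decoder 𝒟. Call 𝒟 good if it guesses a random encrypted bit with probability at least 1/2 + 1/w. The algorithm Trace, given tk, 1^w and oracle access to 𝒟, outputs a set U such that*

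$$\Pr[U\not\subseteq S]\le\mathrm{negl}(\lambda),\qquad \Pr[U\ne\emptyset]\ge\Pr[\mathcal D\text{ is good}]-\mathrm{negl}(\lambda).$$

*Proof of Theorem 4.* A record is a string tagged as a key or as a ciphertext. Its length is a fixed polynomial in λ, large enough for every N ≤ 2^λ. Two records are related if one is a key, the other is a ciphertext, and the key decrypts the ciphertext to 1. This relation is symmetric and computable in polynomial time, and it does not depend on n.

Suppose a scheme as in the theorem exists. Put p = ⌊n/2⌋ and q = ⌈n/2⌉, and set up the tracing scheme with N = p. Give the first p participants the records dk_1, …, dk_p. Give the other q participants independent ciphertexts. Say that the aggregator accepts if its output exceeds 1/4.

In hybrid j, for 0 ≤ j ≤ q, the first j ciphertexts encrypt 1 and the rest encrypt 0. Except with negligible probability, the pair count is 0 in hybrid 0 and exceeds 1/2 in hybrid q. For large λ, the acceptance probabilities in these two hybrids therefore differ by at least 1/4.

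**The decoder.** Choose j uniformly from {1, …, q}, and let the holder of the j-th ciphertext collude. Generate the other records as in hybrid j. Run the aggregation scheme's Setup and the honest encryptions to obtain the coalition's view. On input a ciphertext c, the decoder 𝒟 evaluates the residual function at the record c, and outputs 1 if the aggregator accepts. This decoder can be constructed efficiently from pk and the decryption keys.

Let adv be the probability that 𝒟 outputs 1 on an encryption of 1, minus the probability that it outputs 1 on an encryption of 0. The hybrids telescope, so 𝔼[adv] ≥ 1/(4q). Since adv ≤ 1, we have adv ≥ 1/(8q) with probability at least 1/(8q). In that case 𝒟 is good for w = 16q.

Run Trace with this w, and choose i uniformly and independently from {1, …, p}. By Fact 4,

$$\Pr[i\in U]\ge\frac1{8pq}-\mathrm{negl}(\lambda)\ge\frac1{2n^2}-\mathrm{negl}(\lambda). \tag{6}$$

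**Removing one key.** Now replace participant i's record by a fixed dummy record. The decoder can then be constructed without dk_i. By Fact 4, the probability that i ∈ U becomes negligible.

Fix i, j, the tracing scheme's keys, and the honest participants' ciphertext records. The two experiments then have honest inputs that differ in one record. With tk and i hard-wired, building 𝒟 from the view and checking whether i ∈ U is a test of polynomial size. Apply computational privacy to this test, and average over the fixed values. In the original experiment, this gives

$$\Pr[i\in U]\le\frac1{4n^2}+\mathrm{negl}(\lambda),$$

which contradicts (6). □
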